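# What Unpaired Data Is Worth in an Association Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Biomedical cohorts often contain a few subjects with two data modalities and many subjects with only one. Unpaired records are known to strengthen an association test when the data have low-dimensional structure. We ask how many pairs they are worth when no such structure is assumed. For high-dimensional Gaussian modalities with arbitrary unknown covariances and an association of any fixed rank, we find the exact limiting minimax power over all tests. With $n$ pairs among $M$ records of a $q$-dimensional modality and $N$ records of a $p$-dimensional one, a canonical correlation $\rho$ becomes reliably detectable at $n\rho^2\sqrt{(1/q-1/M)(1/p-1/N)}=1$. When $p=q$, having $n_u$ unpaired records of each modality is equivalent to having $qn_u/(n+n_u)$ more pairs. A higher-order kernel independence test attains the optimal power, and a single kernel canonical correlation with an explicit ridge attains the threshold.

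&nbsp;

Gong *et al.* [1] introduced the Semi-paired Association Test (SAT), which uses unpaired records to estimate a null distribution and to learn a low-dimensional representation. Their power guarantee places the association in the leading principal components, and they caution that SAT may lose power otherwise. This leaves a question for anyone designing a study. If nothing is known about where the association lies, how many pairs can a given number of unpaired records replace?

In fixed dimension, locally best invariant tests of independence with extra observations were derived in [2, 3]. Unpaired data have also been used in canonical correlation analysis (CCA), both for estimation [4] and, when the dimension is $o(n)$, for inference on the directions [5].

When the dimensions are comparable to $n$, the two extreme designs have been studied. Without unpaired data, the top sample canonical correlation separates from the bulk at $\rho^4=pq/((n-p)(n-q))$ [6]. Below this point, Johnstone and Onatski [7] found the power envelope of invariant tests against rank-one alternatives. With known covariances, which corresponds to unlimited unpaired data, Du, Hu and Lepsveridze [8] found the detection threshold $\rho^4=pq/n^2$. To our knowledge, neither the threshold nor the optimal power is known for the designs in between. There, invariance no longer reduces the data to a list of eigenvalues, so the eigenvalue densities used in [7] are unavailable.

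We solve this whole family of problems. We determine the optimal power among all tests, for any fixed rank and without requiring the sample sizes and dimensions to be proportional. We then give two tests, one that attains this power and one that attains the threshold without tuning.

## Results

### Theoretical Framework

Let $X\in\mathbb R^q$ and $Y\in\mathbb R^p$ be jointly Gaussian with nonzero canonical correlations $\rho_1\ge\dots\ge\rho_r$. We observe $X$ on $M$ subjects and $Y$ on $N$ subjects, and $n$ subjects have both. The design matters only through

$$\tau=n\sqrt{\delta_X\delta_Y},\qquad \delta_X=\Big(\frac1q-\frac1M\Big)_+,\qquad \delta_Y=\Big(\frac1p-\frac1N\Big)_+ .$$

Let $\gamma_j=\lim\tau\rho_j^2$. Theorem 1 shows that the best worst-case power at level $\alpha$ converges to

$$\Phi(\sigma-z_\alpha),\qquad \sigma^2=-\frac12\sum_{i,j=1}^r\log(1-\gamma_i\gamma_j),\tag{1}$$

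if $\gamma_1<1$, and to one if $\gamma_1\ge1$. Here $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Taking $M=N=n$ and $r=1$ gives the envelope of [7], and letting $M,N\to\infty$ gives the threshold of [8]. A variance of the same form occurs in multi-spiked sphericity testing [9].

### The Exchange Rate between Paired and Unpaired Data

Suppose that $p/n$ and $q/n$ have positive limits and that $q/M$ and $p/N$ have limits below one. Equating values of $\tau$ shows that the semi-paired study has the same limiting power as a fully paired study of size $n_{\rm eq}>\max(p,q)$, where

$$(n_{\rm eq}-p)(n_{\rm eq}-q)=n^2\Big(1-\frac qM\Big)\Big(1-\frac pN\Big).$$

This equivalence does not depend on the level, the rank or the correlations. For $p=q$ and $M=N=n+n_u$, it reads

$$n_{\rm eq}=n+q\,\frac{n_u}{n+n_u}.$$

Unpaired data therefore help without any low-dimensional structure, and $n_u=n$ already delivers half of the possible gain. The gain is also capped: in general $n_{\rm eq}<n+\max(p,q)$. Table 1 shows that a gain of this size can carry a study across the threshold.

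**Table 1.** The limiting formulas evaluated at $n=1000$, $p=q=400$, $r=1$, $\rho_1^2=0.5$ and $\alpha=0.05$. The last column is for the first-order kernel statistic $\hat I_1$ defined in the Method section.

| $n_u$ | $n_{\rm eq}$ | $\gamma_1$ | Optimal power | Power of $\hat I_1$ |
|---|---|---|---|---|
| 0 | 1000 | 0.750 | 0.16 | 0.13 |
| 500 | 1133 | 0.917 | 0.25 | 0.16 |
| 3000 | 1300 | 1.125 | 1 | 0.20 |
| $\infty$ | 1400 | 1.250 | 1 | 0.22 |

## Discussion

SAT uses unpaired records to select directions of large variance. When the association may lie anywhere, it is optimal to use them to equalize the variances. The two conclusions concern different alternatives, so our cap does not apply to the factor model of [1].

Our worst case includes badly conditioned covariances, but excluding them has limited value. Suppose both marginal condition numbers are known to be at most $\chi>1$, and let $\lambda>((\sqrt\chi+1)/(\sqrt\chi-1))^2$. Whitening by $\lceil\lambda q\rceil$ and $\lceil\lambda p\rceil$ fresh records brings arbitrary covariances into this class with probability tending to one [10]. A test for the restricted problem thus gives a test for ours. Its limiting worst-case power is therefore at most that of Theorem 1 with sample sizes $M+\lambda q$ and $N+\lambda p$.

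The results are asymptotic and assume Gaussian data that are missing completely at random. Both dimensions must grow, so scalar phenotypes are not covered. We do not treat associations of growing rank.

## Method

We first define the testing problem and the kernels, and then describe the two tests.

### Minimax Power

The data are $\mathbf X\in\mathbb R^{M\times q}$ and $\mathbf Y\in\mathbb R^{N\times p}$, with $M,N\ge n$. Their first $n$ rows are paired. Subjects are independent, centered and Gaussian, with a common unknown positive definite covariance.

The null hypothesis $\mathcal H_0$ is $\Sigma_{XY}=0$. The alternative $\mathcal H_1$ contains every covariance whose nonzero canonical correlations are $\rho_1,\dots,\rho_r$. For fixed $\alpha\in(0,1)$, define

$$\beta^*=\sup\Big\{\inf_{\mathcal H_1}\mathbb E\varphi:\ 0\le\varphi\le1,\ \sup_{\mathcal H_0}\mathbb E\varphi\le\alpha\Big\}.$$

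We fix $r$, let $n,p,q\to\infty$, and assume

$$\frac qM\to c_X\in[0,\infty],\quad \frac pN\to c_Y\in[0,\infty],\quad \frac{n\rho_j^2}{\sqrt{pq}}\to\omega_j<\infty,\quad \limsup\rho_1<1.\tag{A}$$

Thus $\gamma_j=\omega_j\sqrt{(1-c_X)_+(1-c_Y)_+}$.

### Pooled Kernels

For $M>q$ and $N>p$, we whiten each modality using all its records and evaluate the linear kernel on the paired subjects:

$$\mathbf K_{ij}=\frac Mq X_i^\top(\mathbf X^\top\mathbf X)^{-1}X_j,\qquad \mathbf L_{ij}=\frac Np Y_i^\top(\mathbf Y^\top\mathbf Y)^{-1}Y_j,\qquad i,j\le n.$$

These matrices are unchanged by invertible linear maps of either modality. Any statistic built from them therefore has a single null distribution, which can be simulated. Both tests below reject when the statistic exceeds its exact $1-\alpha$ null quantile.

### Optimal Semi-paired Tests

**Attaining the Optimal Power.** Define

$$\hat I_k=\frac{1}{\sqrt{2k}\,\tau^k}\sum_{i_1,\dots,i_{2k}\ \text{distinct}}\mathbf K_{i_1i_2}\mathbf L_{i_2i_3}\cdots\mathbf K_{i_{2k-1}i_{2k}}\mathbf L_{i_{2k}i_1}.$$

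Up to scale, $\hat I_1$ is the first term of the unbiased kernel independence statistic used in [1]. The others are signed cycles, as used for spiked matrices by Banerjee and Ma [11]. We combine them as

$$\hat S_m=\sum_{k=1}^m\mu_k\hat I_k,\qquad \mu_k=\frac1{\sqrt{2k}}\sum_{j=1}^r\gamma_j^k .$$

**Theorem 1 (Informal).** *The minimax power converges to (1) if $\gamma_1<1$ and to one otherwise. The tests based on $\hat S_m$ approach this limit as $m$ increases.*

The bound on all tests uses Janson's second-moment scheme [12]. It rests on an exact distributional identity for random canonical directions and on an inequality that controls the second moment for every semi-paired design. The formal statement and proof are in Section S5 of the Supplementary Information.

**Attaining the Threshold without Tuning.** The weights $\mu_k$ depend on the alternative. When $\tau>1$, we can instead use the regularized kernel canonical correlation [13] with ridge $\tau-1$:

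$$\hat\rho=\max_{f,h}\frac{2f^\top\mathbf K\mathbf Lh}{f^\top(\mathbf K^2+(\tau-1)\mathbf K)f+h^\top(\mathbf L^2+(\tau-1)\mathbf L)h}.$$

**Theorem 2 (Informal).** *When all sample sizes and dimensions are proportional, the test based on $\hat\rho$ has power tending to one whenever $\gamma_1>1$.*

The ideas of tuning to the critical correlation and of bounding the null statistic by Gordon's inequality come from the known-covariance analysis in [8]. The formal statement and proof are in Section S6.

## References

[1] M. Gong, P. Liu, F. C. Sciurba, P. Stojanov, D. Tao, G. C. Tseng, K. Zhang, and K. Batmanghelich. Unpaired data empowers association tests. *Bioinformatics*, 37, 2021.

[2] M. L. Eaton and T. Kariya. Multivariate tests with incomplete data. *Annals of Statistics*, 11:654–665, 1983.

[3] J. I. Marden. Invariant tests on covariance matrices. *Annals of Statistics*, 9:1258–1266, 1981.

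[4] A. Kimura et al. SemiCCA: Efficient semi-supervised learning of canonical correlations. In *ICPR*, 2010.

[5] C. Tran and X. Li. Inference for directions in canonical correlation analysis with partially paired data. arXiv:2610.27320, 2026.

[6] Z. Bao, J. Hu, G. Pan, and W. Zhou. Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case. *Annals of Statistics*, 47, 2019.

[7] I. M. Johnstone and A. Onatski. Testing in high-dimensional spiked models. *Annals of Statistics*, 48, 2020.

[8] H. Du, H. Hu, and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.

[9] A. Onatski, M. J. Moreira, and M. Hallin. Signal detection in high dimension: The multispiked case. *Annals of Statistics*, 42, 2014.

[10] Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*, 21, 1993.

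[11] D. Banerjee and Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567, 2018.

[12] S. Janson. Random regular graphs: Asymptotic distributions and contiguity. *Combinatorics, Probability and Computing*, 4, 1995.

[13] D. R. Hardoon, S. Szedmak, and J. Shawe-Taylor. Canonical correlation analysis: An overview with application to learning methods. *Neural Computation*, 16, 2004.

[14] N. Giri and J. Kiefer. Local and asymptotic minimax properties of multivariate tests. *Annals of Mathematical Statistics*, 35, 1964.

[15] M. Fiedler. Bounds for the determinant of the sum of Hermitian matrices. *Proceedings of the AMS*, 30, 1971.

[16] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 1985.

[17] M. L. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.

[18] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, third edition. Springer, 2005.

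[19] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

[20] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

---

# Supplementary Information for "What Unpaired Data Is Worth in an Association Test"

Write $D=\operatorname{diag}(\rho_1,\dots,\rho_r)$ and let $\|\cdot\|$ be the operator norm. Constants $C$ do not depend on $n$. Sections S1–S4 assume (A) with $c_X,c_Y<1$, so that $\delta_X\asymp1/q$ and $\delta_Y\asymp1/p$.

## S1. Distribution of the Cycle Statistics

**Proposition S1.** *For fixed $m$, the vector $(\hat I_1,\dots,\hat I_m)$ converges in law to $\mathcal N(0,I)$ under $\mathcal H_0$ and to $\mathcal N((\mu_k)_{k\le m},I)$ under $\mathcal H_1$.*

*Proof.* By invariance, take identity marginal covariances. Let the first $r$ columns $x,y$ of $\mathbf X,\mathbf Y$ be the canonical variates, with rows $x_i,y_i$. The null is the case $D=0$. Put $a_{ij}=\mathbf K_{ij}/\sqrt{\delta_X}$ and $b_{ij}=\mathbf L_{ij}/\sqrt{\delta_Y}$.

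*Step 1: conditional moments.* Let $\mathsf H$ be a fixed loopless multigraph and $O$ its set of odd-degree vertices. Let $(g_{ij})$ be a Gaussian orthogonal ensemble (GOE) matrix with unit off-diagonal variance. We claim that, in $L^2$,

$$\delta_X^{-|O|/4}\,\mathbb E\Big[\prod_{ij\in\mathsf H}a_{ij}\,\Big|\,x\Big]\to F_{\mathsf H}(x):=\sum_{\mathsf M}\ \prod_{ij\in\mathsf M}\langle x_i,x_j\rangle\ \mathbb E\!\!\prod_{ij\in\mathsf H\setminus\mathsf M}\!\!g_{ij},\tag{2}$$

where $\mathsf M$ runs over the edge subsets of $\mathsf H$ that are perfect matchings of $O$.

Let $\Pi$ project onto the span of $x$, and let $\Pi^\perp=I-\Pi$. The projection onto the span of $\mathbf X$ is $\Pi+P$. Given $x$, $P$ is a uniform projection of rank $q-r$ within the range of $\Pi^\perp$. With $\bar c=(q-r)/(M-r)$, we have for $i\ne j$

$$a_{ij}=W_{ij}+\sqrt{\delta_X}\,\frac{M^2}{M-r}\,\Pi_{ij},\qquad W=\frac{M}{q\sqrt{\delta_X}}(P-\bar c\,\Pi^\perp).$$

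Call the second summand the signal. Note that $M\Pi_{ij}\to\langle x_i,x_j\rangle$ in every $L^k$.

In an orthonormal basis of the range of $\Pi^\perp$, a fixed-size corner of $P$ has the law of $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$. Here $W_1,W_2$ are independent standard Wishart matrices with $q-r$ and $M-q$ degrees of freedom. Subtracting $\bar cI$ replaces the middle factor by the centered matrix $(1-\bar c)W_1-\bar cW_2$. Hence the corner of $W$ converges to GOE with all moments.

Orthogonally invariant tensors are spanned by pairings, so

$$\mathbb E[W_{i_1i_2}\cdots W_{i_{2l-1}i_{2l}}\mid x]=\sum_{\pi}c_\pi\prod_{\{s,t\}\in\pi}\Pi^\perp_{i_si_t},$$

where $\pi$ runs over the pairings of $\{1,\dots,2l\}$. Assigning a different basis vector to each pair of $\pi$ identifies $c_\pi$ as a moment of the corner. Thus $c_\pi$ converges to its GOE value.

Now expand the conditional expectation in (2). Its terms contain three kinds of factors:

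- diagonal entries $\Pi^\perp_{ii}\to1$;
- signals, of order $\sqrt{\delta_X}$;
- off-diagonal entries of $\Pi^\perp$, of order $1/M=o(\sqrt{\delta_X})$.

Every vertex of $O$ must meet a factor of the last two kinds. The surviving terms therefore have exactly $|O|/2$ such factors, all signals, and they sum to $F_{\mathsf H}$.

*Step 2: counting.* Expand $\mathbb E[\hat I_{k_1}\cdots\hat I_{k_s}]$, put $l=\sum k_i$, and group the terms by their pattern of equal indices. A pattern has a graph $\mathsf H$ of $a$-edges and a graph $\mathsf H'$ of $b$-edges. In both, the degree of a vertex is the number of cycles through it.

Given $(x,y)$, the arrays $a$ and $b$ are independent. Both sides of (2) are odd in each row indexed by $O$, so their Hermite expansions start at degree $|O|$ or higher. For such functions, Mehler's formula gives $|\mathbb EF(x)G(y)|\le\rho_1^{|O|}\|F\|_2\|G\|_2$. Therefore

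$$\mathbb E\Big[\prod_{\mathsf H}a\prod_{\mathsf H'}b\Big]=(\delta_X\delta_Y)^{|O|/4}\big(\mathbb E[F_{\mathsf H}(x)F_{\mathsf H'}(y)]+o(\rho_1^{|O|})\big)=O(n^{-|O|/2}).$$

A pattern with $v$ vertices contributes $O(n^{v-l-|O|/2})$. We have $v\le l+|O|/2$, with equality only when all degrees are one or two.

In that case, $F_{\mathsf H}F_{\mathsf H'}$ vanishes unless every edge meeting $O$ lies within $O$ and every other edge is doubled in its own graph. So each cycle either is disjoint from the others or coincides with exactly one other.

A disjoint cycle of length $2k$ contributes the factor $\tau^k\operatorname{tr}(D^{2k})/\sqrt{2k}\to\mu_k$. Two cycles of length $2k$ can coincide in $2k$ ways, and together they contribute the factor one. These are the moments of the stated Gaussian law. ∎

## S2. Least Favorable Directions

The QR decomposition of a standard Gaussian $M\times q$ matrix is $ET$, where $E$ is a uniform orthonormal frame independent of $T$. The upper triangular matrix $T$ has independent entries, with $T_{jj}\sim\chi_{M-j+1}$ and standard normal entries above the diagonal.

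**Lemma S1.** *If $r\le\min(q,M-q)$, there is a random $q\times r$ orthonormal frame $U$, independent of $T$, such that $\Omega=TU(U^\top T^\top TU)^{-1/2}$ is a uniform frame.*

*Proof.* Independently for each $j$, let $b_j$ be the first $r$ coordinates of a uniform unit vector in $\mathbb R^{M-j+1}$. Then $T_{jj}b_j\sim\mathcal N(0,I_r)$. For $j=q,\dots,1$, define

$$Q_j=\sum_{i>j}u_iu_i^\top,\qquad u_j=(I-Q_j)^{1/2}b_j .$$

Since $|b_j|\le1$, induction gives $Q_j\preceq I$. Let $\tilde U$ have rows $u_j^\top$. Row $j$ of $T\tilde U$ is

$$(I-Q_j)^{1/2}T_{jj}b_j+\sum_{i>j}T_{ji}u_i .$$

Condition on the $b_i$ and the rows of $T$ with index $i>j$. The two summands are then independent centered Gaussians with covariances $I-Q_j$ and $Q_j$. Hence $T\tilde U$ has independent standard normal entries, and its column span is uniform.

Take $U=\tilde U(\tilde U^\top\tilde U)^{-1/2}O$, where $O$ is an independent uniform $r\times r$ orthogonal matrix. ∎

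For $r=1$, the means $\mathbb Eu_j^2$ are proportional to the locally least favorable weights of Giri and Kiefer [14].

## S3. Two Inequalities

**Lemma S2.** *Let $c,d\in(0,1)$ and $0<\nu\le\min(M,N)$ satisfy $\nu^2=MNcd/((1-c)(1-d))$. For $s,s'\in[0,1)$, put*

$$z_\pm=\frac{\pm(1-c)s}{1\mp cs},\qquad w_\pm=\frac{\pm(1-d)s'}{1\mp ds'},\qquad h_c(s)=\log(1-c^2s^2)-c\log(1-s^2).$$

*Then $-\nu\sum_\pm\log(1-z_\pm w_\pm)\le Mh_c(s)+Nh_d(s')$.*

*Proof.* Put $\xi=c/(1-c)$, $\zeta=d/(1-d)$ and $t=M\xi/\nu$. Then $1/t=N\zeta/\nu$, so $\xi\le t$ and $\zeta\le1/t$. By symmetry, assume $t\ge1$. Define

$$g_\xi(z)=\int_0^z\frac{v\,dv}{(1-v)(1+\xi v)}=-\frac{\log(1-z)}{1+\xi}-\frac{\log(1+\xi z)}{\xi(1+\xi)}.$$

Substitution gives $h_c(s)=\xi\sum_\pm g_\xi(z_\pm)$, so the claim is

$$\sum_\pm\big[t\,g_\xi(z_\pm)+t^{-1}g_\zeta(w_\pm)+\log(1-z_\pm w_\pm)\big]\ge0.\tag{3}$$

We first show that $\sum_\pm g_{\zeta'}(w_\pm)\le\sum_\pm g_\zeta(w_\pm)$ whenever $\zeta\le\zeta'\le1$. The left side is convex in $\zeta'$, so it suffices to check $\zeta'=1$. With $e=1-2d\ge0$, expanding the logarithms gives

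$$\sum_\pm[g_\zeta(w_\pm)-g_1(w_\pm)]=\frac e2\sum_{k\ge1}\frac{s'^{\,2k}}{k}\big(1-e^{2k-1}-2d^{2k-1}\big).$$

This is nonnegative because $e+2d=1$. The same argument applies to $\xi$ and $z_\pm$ if $\xi\le1$. It therefore suffices to prove (3) with the subscripts replaced by

$$\xi'=\max(\xi,1)\in[1,t],\qquad \zeta'=1-(\xi'-1)/t\in[1/t,1].$$

We show that each summand is then nonnegative. Fix a sign $\epsilon$ and let

$$F(u,v)=t\,g_{\xi'}(\epsilon u)+t^{-1}g_{\zeta'}(\epsilon v)+\log(1-uv)$$

on the rectangle $[0,|z_\epsilon|]\times[0,|w_\epsilon|]$. On the axes, $F\ge0$. For $u,v>0$, put $J=t/v-1/u-\epsilon(\xi'-1)$. Differentiation gives

$$\partial_uF\ge0\iff J\ge(t-\xi')u,\qquad \partial_vF\ge0\iff J\le(t-\xi')v .$$

If $v\ge u$, at least one of these conditions holds. If $v<u$, then $J\ge(t-1)-(\xi'-1)\ge(t-\xi')u$, so the first holds. Hence, for every $\eta>0$, the minimum of $F+\eta(u+v)$ lies on an axis. Let $\eta\to0$. ∎

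**Lemma S3.** *Let $Z,W$ be symmetric matrices of norm below one, whose decreasingly ordered eigenvalues satisfy $z_iw_i\ge0$. If $\mathcal D$ is diagonal with entries in $(0,\rho_1]$, then*

$$\det(I-\mathcal DZ\mathcal DW)\ge\prod_i(1-z_iw_i)^{\rho_1^2}.$$

*Proof.* By Ostrowski's theorem [16, Theorem 4.5.9], $Z'=\mathcal DZ\mathcal D$ has ordered eigenvalues $\theta_iz_i$ with $0<\theta_i\le\rho_1^2$.

Following Fiedler [15], minimize $\det(I-Z'W)$ over the orthogonal conjugates of $W$. Stationarity forces the skew-symmetric matrix $(I-WZ')^{-1}-(I-Z'W)^{-1}$ to vanish. So a minimizer commutes with $Z'$.

Among pairings of the eigenvalues, the equally ordered one is smallest, because

$$(1-ab)(1-a'b')-(1-ab')(1-a'b)=-(a-a')(b-b').$$

Finally, $1-\theta_iz_iw_i\ge1-\rho_1^2z_iw_i\ge(1-z_iw_i)^{\rho_1^2}$. ∎

## S4. The Second Moment

Let $\mathbb P_0$ be the null with identity covariance. Draw frames $U$ and $V$ for the two modalities independently from Lemma S1. Let $\mathbb P_1$ be the mixture of the alternatives with identity marginal covariances and $\Sigma_{XY}=UDV^\top$.

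Put $x=\mathbf XU$ and $y=\mathbf YV$. Given $U,V$, the likelihood ratio is

$$\ell(x,y)=\prod_{i\le n}\prod_{j\le r}\mathsf m_{\rho_j}(x_{ij},y_{ij}),\qquad \mathsf m_\theta(g,h)=\frac1{\sqrt{1-\theta^2}}\exp\frac{2\theta gh-\theta^2(g^2+h^2)}{2(1-\theta^2)}.$$

Write the QR decompositions as $\mathbf X=E_XT_X$ and $\mathbf Y=E_YT_Y$. The likelihood ratio of $(E_X,E_Y)$ is $\Lambda=\mathbb E_0[\ell(x,y)\mid E_X,E_Y]$.

Fix $C_0$ and define

$$\mathcal G=\big\{\|x^\top x/M-I\|\le C_0/\sqrt M,\ \ \|y^\top y/N-I\|\le C_0/\sqrt N\big\},\qquad \tilde\Lambda=\mathbb E_0[\ell\,1_{\mathcal G}\mid E_X,E_Y].$$

Chebyshev's inequality gives

$$\mathbb E_0(\Lambda-\tilde\Lambda)=\mathbb P_1(\mathcal G^c)\le2r(r+1)/C_0^2.\tag{4}$$

**Proposition S2.** *If $\gamma_1<1$ and $\liminf\min(M,N)/n>1$, then $\limsup\mathbb E_0\tilde\Lambda^2\le e^{\sigma^2}$ for every $C_0$.*

*Proof. Step 1: two copies.* Obtain $x',y'$ and the event $\mathcal G'$ by keeping $E_X,E_Y$ and redrawing $T_X,T_Y,U,V$. Put

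$$\bar x=(x,x'),\qquad \bar y=(y,y'),\qquad G=\bar x^\top\bar x/M,\qquad H=\bar y^\top\bar y/N .$$

Given $G$ and $H$, the matrices $\bar x$ and $\bar y$ are independent and uniform among matrices with these normalized Gram matrices. Thus

$$\mathbb E_0\tilde\Lambda^2=\mathbb E[\Psi(G,H)1_{\mathcal G\cap\mathcal G'}],\qquad \Psi(G,H)=\mathbb E[\ell(x,y)\ell(x',y')\mid G,H].$$

We can write

$$G=\Xi G_0\Xi,\qquad \Xi=\operatorname{diag}\Big(\frac{x^\top x}{M},\frac{x'^\top x'}{M}\Big)^{1/2},\qquad G_0=\begin{pmatrix}I&R\\R^\top&I\end{pmatrix},\qquad R=\Omega^\top\Omega'.$$

By Lemma S1, $R$ is distributed as an $r\times r$ corner of a uniform $q\times q$ orthogonal matrix. Its density [17] is

$$C_q\det(I-RR^\top)^{(q-2r-1)/2}\,1_{\|R\|<1},\qquad C_q=O(q^{r^2/2}).\tag{5}$$

Define $S$ from $H$ in the same way. It is independent of $R$.

*Step 2: a formula for $\Psi$.* Take $A,B\succ0$ with $\rho_1\|A-I\|<1$ and $\rho_1\|B-I\|<1$. Consider the auxiliary law under which all rows of $\bar x$ and $\bar y$ are independent, with laws $\mathcal N(0,A)$ and $\mathcal N(0,B)$. Given $G,H$, it has the conditional law of Step 1. Tilt it by $\ell(x,y)\ell(x',y')$, and write

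$$\mathcal D=\operatorname{diag}(D,D),\qquad \mathcal J=\begin{pmatrix}0&\mathcal D\\\mathcal D&0\end{pmatrix},\qquad \mathcal A=\operatorname{diag}(A,B)=I+\Delta .$$

The unpaired rows are unchanged. Each paired row acquires the precision matrix

$$(I+\mathcal J)^{-1}-I+\mathcal A^{-1}=(I+\mathcal J)^{-1}(I-\mathcal J\Delta)\mathcal A^{-1}.$$

This matrix is positive definite, since it remains nonsingular as $\Delta$ shrinks to zero. The covariance of a paired row and the total normalizing constant are

$$\mathcal C=\mathcal A+\mathcal A(I-\mathcal J\Delta)^{-1}\mathcal J\mathcal A,\qquad \mathcal Z(A,B)=\det\big(I-\mathcal D(A-I)\mathcal D(B-I)\big)^{-n/2}.$$

Let $f_0$ and $f_1$ be the continuous densities of $(\bar x^\top\bar x,\bar y^\top\bar y)$ before and after tilting. Then, for every admissible $A,B$,

$$\Psi(G,H)=\mathcal Z(A,B)\,\frac{f_1(MG,NH)}{f_0(MG,NH)}.\tag{6}$$

*Step 3: uniform integrability.* Put $\nu=n\rho_1^2$. Choose $\kappa$ so that $c=\kappa q/M$ and $d=\kappa p/N$ satisfy the equation in Lemma S2, that is,

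$$\frac{\kappa^2pq}{(1-\kappa q/M)(1-\kappa p/N)}=\nu^2 .$$

The left side increases in $\kappa$ and equals $\nu^2/(\tau\rho_1^2)^2$ at $\kappa=1$. Since $\gamma_1,c_X,c_Y<1$, we have $\limsup\kappa<1$.

Work on $\mathcal G\cap\mathcal G'$, and let $s_j,s_j'$ be the ordered singular values of $R,S$. In (6), choose

$$A_0=\big(cI+(1-c)G_0^{-1}\big)^{-1},\qquad A=\Xi A_0\Xi,$$

and define $B_0,B$ likewise using $d$. The eigenvalues of $I-A_0$ are the numbers $z_\pm$ of Lemma S2 evaluated at the $s_j$. Hence $\|A_0-I\|\le\|R\|<1$ and $\|A-A_0\|\le C/\sqrt M$. The choice is therefore admissible for large $n$. The eigenvalues of $A^{-1}G$ are $1\pm cs_j$.

Let $w_{k,A}$ be the Wishart density with $k$ degrees of freedom and scale $A$. Convolution with the unpaired rows gives $f_1\le\sup w_{M-n,A}\cdot\sup w_{N-n,B}$. By Stirling's formula, $\sup w_{k,I}\asymp w_{k,I}(kI)\asymp k^{-r(2r+1)/2}$. Since $M-n\asymp M$ and $\operatorname{tr}(A^{-1}G)=2r$, and likewise for $Y$,

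$$\frac{f_1(MG,NH)}{f_0(MG,NH)}\le C\prod_j(1-c^2s_j^2)^{-M/2}(1-d^2s_j'^{\,2})^{-N/2}.$$

Lemmas S3 and S2 give

$$\log\mathcal Z(A_0,B_0)\le\tfrac12\sum_j\big[Mh_c(s_j)+Nh_d(s_j')\big].$$

On the segment from $(A_0,B_0)$ to $(A,B)$, the matrix in the determinant defining $\mathcal Z$ has bounded inverse. Using $\nu\le C\sqrt{pq}$, we obtain

$$\Big|\log\frac{\mathcal Z(A,B)}{\mathcal Z(A_0,B_0)}\Big|\le C\nu\Big(\frac{\|S\|}{\sqrt M}+\frac{\|R\|}{\sqrt N}+\frac1{\sqrt{MN}}\Big)\le C\big(1+\sqrt q\|R\|+\sqrt p\|S\|\big).$$

Combine these three bounds in (6). The factors involving $1-c^2s_j^2$ and $1-d^2s_j'^{\,2}$ cancel, leaving

$$\Psi\le Ce^{C\sqrt q\|R\|+C\sqrt p\|S\|}\det(I-RR^\top)^{-\kappa q/2}\det(I-SS^\top)^{-\kappa p/2}.$$

Choose $\epsilon>0$ with $(1+\epsilon)\limsup\kappa<1$. By (5) and $\det(I-RR^\top)\le e^{-\|R\|_F^2}$, the right side is bounded in $L^{1+\epsilon}$. So $\Psi1_{\mathcal G\cap\mathcal G'}$ is uniformly integrable.

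*Step 4: local behavior.* Consider deterministic sequences with $\|G-I\|=O(q^{-1/2})$ and $\|H-I\|=O(p^{-1/2})$. For $i\le j\le2r$, put $\iota_{ij}=1+1_{i=j}$ and

$$g_{ij}=\sqrt{M/\iota_{ij}}\,(G-I)_{ij},\qquad h_{ij}=\sqrt{N/\iota_{ij}}\,(H-I)_{ij},\qquad \theta_{ij}=\frac{n\mathcal D_{ii}\mathcal D_{jj}}{\sqrt{MN}}\le\rho_1^2 .$$

Now take $A=G$ and $B=H$ in (6). Expanding the determinant gives $\log\mathcal Z=\sum_{i\le j}\theta_{ij}g_{ij}h_{ij}+o(1)$. The blocks of $\mathcal C$ satisfy

$$\mathcal C_{xx}=G+\mathcal D(H-I)\mathcal D+o(\rho_1^2p^{-1/2}),\qquad \mathcal C_{xy}=\mathcal D+o(1),$$

and symmetrically for $\mathcal C_{yy}$. Under the tilted law, consider the pairs

$$\Big(\frac{(\bar x^\top\bar x-MG)_{ij}}{\sqrt{M\iota_{ij}}},\ \frac{(\bar y^\top\bar y-NH)_{ij}}{\sqrt{N\iota_{ij}}}\Big).$$

By Lyapunov's theorem along subsequences, they are asymptotically independent and normal. They have bounded means $(\theta_{ij}h_{ij},\theta_{ij}g_{ij})$, unit variances and correlation $\theta_{ij}$. Before tilting, they are asymptotically standard normal.

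The densities converge as well. At a symmetric matrix $\Theta$, the unpaired rows of $\bar x$ contribute to the characteristic function of $\bar x^\top\bar x/\sqrt M$ a factor of modulus at most $(1+\|\Theta\|_F^2/M)^{-(M-n)/4}$. This factor and its analogue for $\bar y$ have an integrable bound that is uniform for large $n$. So Fourier inversion and dominated convergence apply.

Evaluating the densities at zero in (6) gives

$$\Psi(G,H)=\prod_{i\le j}\mathsf m_{\theta_{ij}}(g_{ij},h_{ij})+o(1).\tag{7}$$

*Step 5: the limit.* Return to the random $G,H$ of Step 1. We claim that $\sqrt qR$ converges to a standard Gaussian matrix, asymptotically independent of $(x^\top x,x'^\top x')$. For a fixed $r\times r$ matrix $\Theta$, put

$$k(\Omega,\Omega')=\exp\big(\mathrm i\sqrt q\operatorname{tr}(\Theta^\top\Omega^\top\Omega')\big)-e^{-\|\Theta\|_F^2/2}.$$

For $|f|,|f'|\le1$, two applications of Cauchy–Schwarz give

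$$\big|\mathbb E[f(x^\top x)f'(x'^\top x')k(\Omega,\Omega')]\big|^4\le\mathbb E\big[k(\Omega_1,\Omega_1')\bar k(\Omega_1,\Omega_2')\bar k(\Omega_2,\Omega_1')k(\Omega_2,\Omega_2')\big],$$

where the four frames are independent and uniform. Represent them as normalized Gaussian matrices. The central limit theorem then shows that the four matrices $\sqrt q\,\Omega_a^\top\Omega_b'$ have independent standard Gaussian limits. So the right side tends to zero, which proves the claim.

It follows that the $g_{ij}$ in the two diagonal blocks and the $\sqrt{q/M}\,g_{ij}$ in the off-diagonal block converge jointly to independent standard normals. The same holds independently for $H$. By (7), $\Psi$ converges in law to a product $\Psi_\infty$ of independent factors.

The factors from the diagonal blocks have mean one. For entry $(i,j)$ of the off-diagonal block, put $\omega=\sqrt{\omega_i\omega_j}$ and $\theta^2=\omega^2c_Xc_Y$. With $u,v$ independent standard normals, the mean of its factor is

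$$\frac1{\sqrt{1-\theta^2}}\,\mathbb E\exp\frac{2\omega uv-\omega^2(c_Yu^2+c_Xv^2)}{2(1-\theta^2)}=\big(1-\omega^2(1-c_X)(1-c_Y)\big)^{-1/2}=(1-\gamma_i\gamma_j)^{-1/2}.$$

Hence $\mathbb E\Psi_\infty=e^{\sigma^2}$. By Step 3, $\limsup\mathbb E[\Psi1_{\mathcal G\cap\mathcal G'}]\le\mathbb E\Psi_\infty$. ∎

## S5. Proof of Theorem 1

**Theorem 1 (Formal).** *Assume (A). Then $\beta^*$ converges to (1) if $\gamma_1<1$ and to one if $\gamma_1\ge1$. If $\gamma_1>0$, the test based on $\hat S_m$ has level $\alpha$, and its power converges uniformly over $\mathcal H_1$ to $\Phi(\sigma_m-z_\alpha)$, where $\sigma_m^2=\sum_{k\le m}\mu_k^2$.*

*Proof.* If $\gamma_1>0$, then $c_X,c_Y<1$, and the statement about $\hat S_m$ follows from invariance and Proposition S1. As $m\to\infty$, $\sigma_m^2$ increases to $\sigma^2$ if $\gamma_1<1$ and to infinity otherwise. If $\gamma_1=0$, the constant test has power $\alpha$. It remains to bound $\beta^*$ from above when $\gamma_1<1$.

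Extra unpaired records cannot decrease $\beta^*$. Replace $M$ by $\lceil(1+\epsilon)\max(M,q)\rceil$, and enlarge $N$ likewise. The new values of $\gamma_j$ tend to the old ones as $\epsilon\to0$. We may therefore assume that $c_X,c_Y<1$ and that Proposition S2 applies.

The problem is invariant under right multiplication of $\mathbf X$ and $\mathbf Y$ by upper triangular matrices with positive diagonal. This group is solvable, hence amenable. The Hunt–Stein theorem [18, Theorems 8.5.1 and 6.5.1] then replaces any level-$\alpha$ test by an invariant level-$\alpha$ test $\varphi$ whose worst-case power is no smaller. An invariant test depends only on $(E_X,E_Y)$, so its worst-case power is at most $\mathbb E_0[\Lambda\varphi]$.

Fix $m$, $C_0$ and $b>0$, and let $\eta=2r(r+1)/C_0^2$. With $Z$ standard normal, define

$$\psi=\min\big(e^{\hat S_m-\sigma_m^2/2},b\big),\qquad \Lambda_m=e^{\sigma_mZ-\sigma_m^2/2}.$$

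The statistic $\psi$ is a function of $(E_X,E_Y)$. Proposition S1 gives

$$\mathbb E_0\psi^2\to\mathbb E(\Lambda_m\wedge b)^2,\qquad \mathbb E_0[\Lambda\psi]=\mathbb E_1\psi\to\mathbb E[\Lambda_m(\Lambda_m\wedge b)]\ge\mathbb E(\Lambda_m\wedge b)^2 .$$

Together with (4) and Proposition S2, this yields

$$\limsup\mathbb E_0(\tilde\Lambda-\psi)^2\le e^{\sigma^2}-\mathbb E(\Lambda_m\wedge b)^2+2b\eta=:\varepsilon^2 .$$

For $\lambda=e^{\sigma_mz_\alpha-\sigma_m^2/2}$, we have $\mathbb E_0[\psi\varphi]\le\lambda\alpha+\mathbb E_0(\psi-\lambda)_+$. The limit of the right side is at most $\lambda\alpha+\mathbb E(\Lambda_m-\lambda)_+=\Phi(\sigma_m-z_\alpha)$. Therefore

$$\limsup\beta^*\le\Phi(\sigma_m-z_\alpha)+\varepsilon+\eta .$$

Let $C_0$, then $b$, then $m$ tend to infinity. Since $\mathbb E\Lambda_m^2=e^{\sigma_m^2}$, both $\varepsilon$ and $\eta$ vanish. ∎

## S6. Proof of Theorem 2

**Theorem 2 (Formal).** *Assume (A), with $p,q,M,N\asymp n$ and $\liminf\tau>1$.*

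*(1) Under $\mathcal H_0$, $\hat\rho\le\tau^{-1/2}+o_P(1)$.*

*(2) Under $\mathcal H_1$ with $\gamma_1>1$, there is $\epsilon>0$ such that $\mathbb P(\hat\rho\ge\tau^{-1/2}+\epsilon)\to1$.*

*Proof.* The assumptions imply $c_X,c_Y\in(0,1)$. Put $t=\tau^{-1/2}$, $a=1-q/M$ and $b=1-p/N$. For $w=(u,v)\in\mathbb R^M\oplus\mathbb R^N$, let $u_1,v_1$ be the first $n$ coordinates of $u,v$.

In this section, $\mathcal J$ is the symmetric matrix with $w^\top\mathcal Jw=2\langle u_1,v_1\rangle$. Define

$$\Gamma=I+t\mathcal J,\qquad \mathcal S=\operatorname{diag}(aI_M,bI_N),\qquad \mathcal Q(w)=w^\top(\Gamma^{-1}-\mathcal S)w .$$

Let $\mathcal V$ be the direct sum of the column spans of $\mathbf X$ and $\mathbf Y$. Among vectors $u$ in the first span with a given $u_1$, the shortest satisfies $u_1=\mathbf Kf$ and $(1-a)|u|^2=f^\top\mathbf Kf$ for some $f$. Hence

$$\hat\rho=\max_{w\in\mathcal V}\frac{2\langle u_1,v_1\rangle}{d(w)},\qquad d(w)=|u_1|^2+|v_1|^2+(\tau-1)\,w^\top(I-\mathcal S)w\asymp|w|^2 .$$

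Inverting $\Gamma$ gives $\mathcal Q(w)=\frac{t}{1-t^2}\big(t\,d(w)-2\langle u_1,v_1\rangle\big)$. It suffices to show that the minimum of $\mathcal Q$ on the unit sphere of $\mathcal V$ is at least $-o_P(1)$ in case (1), and below a negative constant with probability tending to one in case (2).

(1) Under the null, $\mathcal V$ has the law of $\ker G_1\oplus\ker G_2$, where $G_1,G_2$ are independent standard Gaussian matrices with $M-q$ and $N-p$ rows.

We use Gordon's theorem [19]. Let $A,B$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EA_{w,z}A_{w',z'}\ge\mathbb EB_{w,z}B_{w',z'}$, with equality when $w=w'$. Then $\min_w\max_zA$ stochastically dominates $\min_w\max_zB$.

Let $w$ range over $\mathcal W=\{|w|=1,\ \mathcal Q(w)\le-\epsilon\}$, and let $|z_1|,|z_2|\le1$. With independent standard Gaussian scalars $\zeta_i$ and vectors $g_i,h_i$, set

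$$A=z_1^\top G_1u+\zeta_1|z_1||u|+z_2^\top G_2v+\zeta_2|z_2||v|,$$

$$B=|u|\,h_1^\top z_1+|z_1|\,g_1^\top u+|v|\,h_2^\top z_2+|z_2|\,g_2^\top v .$$

The covariance difference is $(|z_1||z_1'|-z_1^\top z_1')(|u||u'|-u^\top u')$ plus the analogous term for $v$, so the theorem applies. Moreover,

$$\max_zB=(|h_1||u|+g_1^\top u)_++(|h_2||v|+g_2^\top v)_+ .$$

Let $F=\operatorname{diag}(g_1/\sqrt M,g_2/\sqrt N)$, which has two columns and satisfies $F^\top\Gamma F\to I_2$ in probability. If $\max_zB\le\eta\sqrt n$ at a unit vector $w$, then, uniformly in $w$,

$$w^\top\mathcal Sw\le|F^\top w|^2+C\eta+o_P(1)\le w^\top\Gamma^{-1}w+C\eta+o_P(1).$$

For small $\eta$, this excludes $w\in\mathcal W$. So $\min_{\mathcal W}\max_zB\ge\eta\sqrt n$ with probability tending to one, and the same holds for $A$. But $\max_zA\le|\zeta_1|+|\zeta_2|$ at every unit vector of $\mathcal V$. Hence $\mathbb P(\mathcal W\cap\mathcal V\ne\emptyset)\to0$.

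(2) Use canonical coordinates, and let $x,y$ be the first columns of $\mathbf X,\mathbf Y$. Let $\Pi$ project onto the direct sum of the spans of their last $q-r$ and $p-r$ columns. Its two blocks are uniform projections, independent of each other and of $(x,y)$. Define

$$e=\Big(\frac x{\sqrt{aq}},\frac y{\sqrt{bp}}\Big),\qquad \mathcal B=(I-\mathcal S)^{-1}\Pi-I,\qquad \phi_0=(\Gamma\mathcal S-I)e,\qquad \phi_{k+1}=t\mathcal J\mathcal B\phi_k .$$

We follow this iteration by successive conditioning, as in [20]. Reveal $x$, $y$ and $\mathcal B\phi_j$ for $j<k$. In each block, this fixes $\Pi$ on the span of the earlier inputs and outputs, and leaves it uniform on the complement.

Suppose that each block of $\phi_k$ has projection $o_P(1)$ on that span. Then, up to $o_P(1)$, the blocks of $\mathcal B\phi_k$ are independent uniformly directed vectors, with squared lengths $M\delta_X|\phi_k^X|^2$ and $N\delta_Y|\phi_k^Y|^2$. Each block of $\phi_{k+1}$ comes from the other block of $\mathcal B\phi_k$, so the supposition holds again at the next step.

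By induction, $\mathcal B\phi_k$ and $\phi_{k+1}$ are asymptotically orthogonal to any bounded vector determined before $\mathcal B\phi_k$ is revealed. Since $\mathcal B$ is symmetric, $\phi_j^\top\mathcal B\phi_k=o_P(1)$ for all fixed $j,k$.

Two steps multiply the squared length of each block by $t^4n^2\delta_X\delta_Y=1$, up to $o_P(1)$. Hence $|\phi_k|\le C+o_P(1)$, with $C$ independent of $k$.

Fix $m$ and put

$$\phi=\sum_{k=0}^{m-1}\Big(1-\frac km\Big)\phi_k,\qquad \varepsilon=\frac1m\sum_{k=1}^m\phi_k,\qquad w=e+(I+\mathcal B)\phi\in\mathcal V .$$

The recursion gives $\Gamma(\mathcal Se+\mathcal B\phi)=w+\varepsilon$. Also $(I-\mathcal S)\mathcal B-\mathcal S=\Pi-I$, so

$$(\Gamma^{-1}-\mathcal S)w=(\Pi-I)\phi-\Gamma^{-1}\varepsilon .$$

Because $w-e$ lies in the range of $\Pi$,

$$\mathcal Q(w)=e^\top\big((I-\mathcal S)\mathcal B-\mathcal S\big)\phi-(\mathcal Se+\mathcal B\phi)^\top\varepsilon+\varepsilon^\top\Gamma^{-1}\varepsilon .$$

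By the orthogonality above, the second term is $o_P(1)$ and the third is at most $C/m+o_P(1)$. The first term is

$$-e^\top\mathcal S\phi_0+o_P(1)=e^\top(\mathcal S-\mathcal S\Gamma\mathcal S)e+o_P(1)=2-2t\tau\rho_1+o_P(1),$$

which converges to $2(1-\sqrt{\gamma_1})<0$.

For a large fixed $m$, with probability tending to one, $\mathcal Q(w)$ is thus below a negative constant while $|w|$ is bounded. This proves (2). ∎
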